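# Proximal Soft-Bayes: Minimax Regret for Mixtures of Many Experts with Any Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the competitor is the best convex combination of $N$ experts, under an arbitrary convex loss. We show that the minimax regret over $T$ rounds is given by a one-round variational formula, up to a factor $1+\varepsilon$, as soon as $N$ exceeds a polynomial in $T$ and in the dimension of the advice. The polynomial does not depend on the loss, which need not be bounded, smooth or Lipschitz. The formula is attained by a generalisation of Soft-Bayes whose time per round is linear in $N$. The analysis also extends Vovk's characterisation of the achievable loss bounds from the best expert to the best mixture. For the log-loss we deduce a dichotomy that holds for every family of distributions, and we identify the leading constant as a $\chi^2$-capacity for regular families. We also obtain the leading constant for geometric mixing, and prove that the classical square-loss bounds of exponentiated gradient cannot be improved.

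## 1 Introduction

A combination of predictors is often better than each of its members, and learning the combination online is a basic task in compression, regression and investment. Competing with the best single expert is well understood, since the Aggregating Algorithm is cheap and its loss bounds are optimal for general losses (Vovk, 1998). This paper proves the corresponding statement for mixtures.

**Setup.** A *game* consists of a set $\Xi$ of pure advice, a set $\Gamma$ of decisions, a set $\mathcal X$ of outcomes and a function
$$\psi:\Gamma\times\mathcal D\times\mathcal X\to[-\infty,\infty),$$
where $\mathcal D$ is the set of finitely supported distributions on $\Xi$. The number $\psi(\gamma,A,x)$ is the loss of the decision $\gamma$ minus the loss of the mixed advice $A$ when the outcome is $x$.

In round $t$ the experts announce $p_t^1,\dots,p_t^N\in\mathcal D$, the learner chooses $\gamma_t\in\Gamma$, and an outcome $x_t$ is revealed. Advice and outcomes may be adversarial. For $a$ in the probability simplex $\mathcal W$ over the experts, the regret is
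$$\mathcal R_T(a)=\sum_{t=1}^T\psi(\gamma_t,A_t,x_t),\qquad A_t=\sum_{i=1}^Na^ip_t^i .$$
The minimax regret $V(T,N)$ is the infimum over all strategies of the worst case of $\sup_a\mathcal R_T(a)$. We make two assumptions throughout.

- **(A1)** For all $\gamma,x$ and every finite $F\subseteq\Xi$, the map $A\mapsto\psi(\gamma,A,x)$ is concave and upper semicontinuous on the distributions over $F$.
- **(A2)** Some $v_0\in\Xi$ cannot be beaten with certainty: $\sup_x\psi(\gamma,e_{v_0},x)\ge0$ for all $\gamma$, where $e_v$ is the Dirac measure at $v$.

Linear mixing under the log-loss on a finite alphabet has $\Xi=\mathcal X$ and $\psi=\ln(A(x)/\gamma(x))$. A real prediction in an interval is the mean of a distribution on the two endpoints, so bounded regression and binary geometric mixing with bounded logits have $|\Xi|=2$. When $\psi$ is linear in $A$ we recover the regret to the best expert.

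Orseau, Lattimore and Legg (2017) asked for a mixing algorithm that runs in time linear in $N$, tolerates unbounded losses and tracks a changing competitor. For the log-loss their Soft-Bayes algorithm does all three, with regret $O(\sqrt{NT\ln N})$. They closed by asking whether linear time must cost regret, and whether the method extends to other losses and to geometric mixtures.

Later work on the first question has concentrated on long horizons, where regret logarithmic in $T$ and polynomial in $N$ is now attainable in polynomial time (Zimmert et al., 2022; Jézéquel et al., 2022; arXiv:2612.38058). Those bounds are at least linear in $N$. We consider the opposite regime, in which the experts are numerous.

For the best expert, exact constants are known for wide classes of losses (Cesa-Bianchi et al., 1997; Haussler et al., 1998; Vovk, 1998). For mixtures the picture is coarser. Kivinen and Warmuth (1997) analysed exponentiated gradient (EG) for the square loss and left a gap between their upper and lower bounds, which Gerchinovitz and Yu (2014) narrowed. Mirror descent is optimal up to logarithmic factors for linear losses (Srebro et al., 2011), but this does not say whether a given curved loss allows something better. For the log-loss, general bounds are available through sequential entropies (Bilodeau et al., 2020; Jia et al., 2025). They do not give leading constants or linear-time algorithms.

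**Contributions.** For a learning rate $\eta>0$ and a budget $\Lambda\ge0$ define
$$\Phi_\eta(\gamma,M)=\sup_{x\in\mathcal X,\ A\in\mathcal D}\Big\{\psi(\gamma,A,x)-\frac1\eta\mathrm{RE}(A\|M)\Big\},\qquad C(\eta)=\sup_{M\in\mathcal D}\ \inf_{\gamma\in\Gamma}\ \Phi_\eta(\gamma,M),$$
$$U(T,\Lambda)=\inf_{\eta>0}\Big\{\frac\Lambda\eta+T\,C(\eta)\Big\},$$
where $\mathrm{RE}$ is the relative entropy. The function $C$ concerns a single round and involves no experts. Our main result (Theorems 2 and 3) is that for every game with $|\Xi|=m$ and every $\delta\in(0,\frac1{12}]$,
$$(1-8\delta)\,U(T,\ln N)\ \le\ V(T,N)\ \le\ U(T,\ln N)\qquad\text{whenever }N\ge(16mT)^{\ln(2/\delta)/\delta^2}.\tag{1}$$
The upper bound holds for all $N$. It is achieved by an algorithm that uses $O(Nm)$ operations per round and solves a one-round problem whose size is independent of $N$. With polynomially many experts, then, no amount of computation and no use of the curvature of the loss can improve the leading constant.

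We also prove the following.

- The formula gives the exact limiting regret per round for arbitrary, possibly infinite, $\Xi$ (Section 3).
- A bound $cT+(\ln N)/\eta+1$ is achievable for all $T$ and $N$ if and only if $c\ge C(\eta)$. A fixed-share variant has asymptotically minimax shifting regret (Section 4).
- Under the log-loss, a family of distributions either admits no bound of the form $O(T+\ln N)$, or admits regret $\sqrt{T\ln N}$ up to a logarithmic factor. For regular families we find the leading constant whenever $N\gg\sqrt T$ and $\ln N\ll T$ (Section 5).
- We determine the leading constant for geometric mixing and the achievable bounds for the square loss (Section 6).

The upper bound is built from known ingredients, credited in Section 2. The main new argument is the lower bound.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{RE}(A\|M)=\sum_vA(v)\ln(A(v)/M(v))$, which is infinite unless $A$ is supported within the support of $M$. The quantities $C_m$ and $U_m$ are defined like $C$ and $U$, with $M$ restricted to at most $m$ atoms. Thus $C=\sup_mC_m$, and $C=C_m$ if $|\Xi|\le m$. Each $C_m$ is nondecreasing in $\eta$ and is nonnegative by (A2). Hence
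$$U_m(T,\lambda\Lambda)\ge\lambda\,U_m(T,\Lambda)\qquad\text{for }\lambda\in(0,1],\tag{2}$$
and likewise for $U$. We often use the Donsker–Varadhan formula
$$\ln\mathbb E_Me^h=\max_A\{\mathbb E_Ah-\mathrm{RE}(A\|M)\}.\tag{3}$$

## 2 The proximal Soft-Bayes algorithm

Fix a prior $w_1\in\mathcal W$, a rate $\eta$ with $C(\eta)<\infty$ and a tolerance $\varepsilon>0$. The tolerance is needed only when an infimum is not attained. In round $t$ the algorithm does the following.

1. Form the mixture $M_t=\sum_iw_t^ip_t^i$.
2. Play a decision $\gamma_t$ with $\Phi_\eta(\gamma_t,M_t)\le C(\eta)+\varepsilon2^{-t}$.
3. On seeing $x_t$, let $B_t$ maximise $\psi(\gamma_t,B,x_t)-\mathrm{RE}(B\|M_t)/\eta$ over distributions on the support of $M_t$.
4. Keep zero weights at zero, and update the others by
$$w_{t+1}^i=w_t^i\sum_vp_t^i(v)\frac{B_t(v)}{M_t(v)}.\tag{4}$$

The maximiser exists by (A1), and the new weights sum to $\sum_vB_t(v)=1$. Only steps 1 and 4 involve the experts.

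**Bayesian interpretation.** Suppose an expert $i$ is drawn from $w_t$ and then emits $v\sim p_t^i$, so that $v$ has law $M_t$. Update (4) is Jeffrey's rule: it gives the posterior over $i$ after the soft evidence that the law of $v$ should be $B_t$.

For the log-loss with $\Xi=\mathcal X$, the hard evidence $B_t=e_{x_t}$ would give Bayes' rule. Step 3 instead raises the probability of $x_t$ and keeps the other letters in proportion, since this minimises the relative entropy for a given value of $B(x_t)$. So $B_t=(1-\eta_t)M_t+\eta_te_{x_t}$ for some $\eta_t\in[0,1]$, and (4) becomes
$$w_{t+1}^i=w_t^i\Big(1-\eta_t+\eta_t\frac{p_t^i(x_t)}{M_t(x_t)}\Big).$$
This is the Soft-Bayes update, with a rate that depends on $M_t(x_t)$.

For linear $\psi$ and pure advice the algorithm is the Aggregating Algorithm, in the variational form used by Reid et al. (2015). Step 3 is an implicit update in the sense of Kivinen and Warmuth (1997). Step 2 chooses the decision that minimises a one-round bound, in the manner of Rakhlin et al. (2012).

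**Regret relative to a mixture.** We need the three-point inequality of Chen and Teboulle (1993), in a form that does not assume differentiability. The proof is in Appendix A.

**Lemma 1.** *Let $B$ maximise $F(A)=\psi(\gamma,A,x)-\mathrm{RE}(A\|M)/\eta$. If $F(A)>-\infty$, then $\mathrm{RE}(A\|B)<\infty$ and*
$$\psi(\gamma,A,x)\le F(B)+\frac1\eta\sum_vA(v)\ln\frac{B(v)}{M(v)}.$$

**Theorem 2.** *For all $T$ and $a\in\mathcal W$, the algorithm satisfies*
$$\mathcal R_T(a)\le\frac1\eta\mathrm{RE}(a\|w_1)+T\,C(\eta)+\varepsilon.$$
*In particular $V(T,N)\le U(T,\ln N)$.*

*Proof.* We may assume that $\mathrm{RE}(a\|w_1)<\infty$ and $\mathcal R_T(a)>-\infty$. Suppose $w_t^i>0$ whenever $a^i>0$. Then $\mathrm{RE}(A_t\|M_t)<\infty$, so Lemma 1 applies to $A_t$. By Jensen's inequality,
$$\psi(\gamma_t,A_t,x_t)-\Phi_\eta(\gamma_t,M_t)\le\frac1\eta\sum_ia^i\sum_vp_t^i(v)\ln\frac{B_t(v)}{M_t(v)}\le\frac1\eta\sum_ia^i\ln\frac{w_{t+1}^i}{w_t^i}.\tag{5}$$
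The left side is finite, so $w_{t+1}^i>0$ whenever $a^i>0$. By induction (5) holds in every round. Sum over $t$ and use
$$\sum_ia^i\ln\frac{w_{T+1}^i}{w_1^i}=\mathrm{RE}(a\|w_1)-\mathrm{RE}(a\|w_{T+1})\le\mathrm{RE}(a\|w_1).$$
For the last claim take the uniform prior, optimise $\eta$ and let $\varepsilon\to0$. ∎

## 3 A matching lower bound

**Theorem 3.** *Let $m,T\ge1$ and $\delta\in(0,\frac1{12}]$, and suppose that $\ln N\ge\delta^{-2}\ln(2/\delta)\ln(16mT)$. Then in every game*
$$V(T,N)\ge(1-8\delta)\,U_m(T,\ln N).$$
*This holds even if the experts give only pure advice.*

The definition of $C_m$ suggests how the adversary should play. It presents advice distributed as $M_t$, waits for the decision, and then picks an outcome together with a competitor $A_t$ close to $M_t$. There are two difficulties.

First, $A_1,\dots,A_T$ are chosen adaptively, yet they must all come from one mixture $a$. They must be reproduced exactly, because we have no modulus of continuity for $\psi$. The next lemma shows that this is possible within an entropy budget. Its proof is in Appendix B.

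**Lemma 4.** *Let $n\ge2$, $T\ge1$ and $R\ge0$, and let $\mathrm{unif}$ be the uniform distribution on $[n]$. Suppose that*
$$\ln N>R+\sqrt{26(2+\ln n)R}+\ln(104\,n^3T^2).\tag{6}$$
*Then there is a table $(u_t^i)\in[n]^{N\times T}$ with the following property. For all distributions $q_1,\dots,q_T$ on $[n]$ with $\sum_t\mathrm{RE}(q_t\|\mathrm{unif})\le R$, there exists $a\in\mathcal W$ such that*
$$\sum_{i:\,u_t^i=j}a^i=q_t(j)\qquad\text{for all }t\in[T],\ j\in[n].$$

Second, the learner's decisions influence how fast the budget is spent, and we assume no convexity in $\gamma$ that would supply a saddle point. The adversary therefore learns the price $1/\eta$ of entropy online. Adaptive Lagrange multipliers are familiar from budgeted allocation (Balseiro et al., 2023). We update the price by the Prod rule of Cesa-Bianchi et al. (2007), which makes the accounting exact and independent of the scale of $\psi$.

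*Proof of Theorem 3.* Put
$$\Lambda=\ln N,\qquad L=\ln(16mT),\qquad n=m(T+1),\qquad\rho=(1-7\delta)\Lambda/T.$$
Note that $2+\ln n\le L$. By (A2) we have $V\ge0$. By (2) it therefore suffices to show that $V\ge(1-\delta)G$ for every real $G$ with $0<G<U_m(T,\rho T)$.

*One round.* For every $\eta>0$ we have $C_m(\eta)>G/T-\rho/\eta$. So there is a distribution $M^\eta$ with at most $m$ atoms such that every $\gamma$ admits $x$ and $A$ with
$$\psi(\gamma,A,x)\ge\frac GT+\frac{\mathrm{RE}(A\|M^\eta)-\rho}\eta.\tag{7}$$

Fix a table $u$, to be specified below. In round $t$ the adversary selects a rate $\eta_t$ and sets $M_t=M^{\eta_t}$. It chooses a map $\pi_t$ from $[n]$ onto the support of $M_t$ with $|\pi_t^{-1}(v)|\ge mT\,M_t(v)$ for all $v$. This is possible because $\sum_v\lceil mT\,M_t(v)\rceil\le n$. Expert $i$ gives the pure advice $\pi_t(u_t^i)$. After seeing $\gamma_t$, the adversary takes $x_t$ and $A_t$ from (7).

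Let $q_t$ spread each mass $A_t(v)$ evenly over $\pi_t^{-1}(v)$. Then $\mathrm{RE}(q_t\|\mathrm{unif})$ is at most $\mathrm{RE}(A_t\|M_t)+\ln(1+1/T)$, and it is also at most $\ln n$. Hence
$$\mathrm{RE}(q_t\|\mathrm{unif})\le k_t+1/T,\qquad\text{where }k_t=\min\{\mathrm{RE}(A_t\|M_t),L\}.\tag{8}$$
A mixture that reproduces $q_t$ in column $t$ of the table gives exactly the advice $A_t$ in round $t$.

If $\rho>L$, then $N\ge n^T$. The table can then list every possible row, and the product measure reproduces any $q_1,\dots,q_T$. A constant rate $\eta$ forces regret at least $G-\rho T/\eta$, and letting $\eta\to\infty$ finishes this case. From now on assume $\rho\le L$.

*The price of entropy.* Let
$$W_1=\delta G,\qquad\frac1{\eta_t}=\frac{\delta W_t}L,\qquad W_{t+1}=W_t\Big(1+\frac\delta L(k_t-\rho)\Big).$$
Since $|k_t-\rho|\le L$, the last factor lies in $[1-\delta,1+\delta]$. By (7),
$$\psi(\gamma_t,A_t,x_t)\ge G/T+W_{t+1}-W_t.$$
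Let $\tau$ be the first $t\le T$ with $W_{t+1}\ge G$, or $\tau=T$ if there is none. In both cases
$$\sum_{t\le\tau}\psi(\gamma_t,A_t,x_t)\ge\frac{\tau G}T+W_{\tau+1}-\delta G\ge(1-\delta)G.\tag{9}$$
After round $\tau$ all experts advise $v_0$. By (A2) the adversary can ensure that these rounds reduce the regret by an arbitrarily small amount. Set $q_t=\mathrm{unif}$ for $t>\tau$.

*The budget is respected.* We have $W_{\tau+1}\le2G$, and $\ln(1+z)\ge z-\delta|z|$ for $|z|\le\delta$. Using $|k_t-\rho|\le k_t+\rho$,
$$\ln\frac2\delta\ge\ln\frac{W_{\tau+1}}{W_1}\ge\frac\delta L\Big((1-\delta)\sum_{t\le\tau}k_t-(1+\delta)\rho T\Big).$$
The hypothesis gives $(L/\delta)\ln(2/\delta)\le\delta\Lambda$. Therefore $(1-\delta)\sum_{t\le\tau}k_t\le(1-5\delta)\Lambda$, and so $\sum_{t\le\tau}k_t\le(1-4\delta)\Lambda$. By (8), whatever the learner does,
$$\sum_{t=1}^T\mathrm{RE}(q_t\|\mathrm{unif})\le R:=(1-4\delta)\Lambda+1\le\Lambda.$$

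It remains to check (6). Since $\ln(2/\delta)\ge3$, we have $L\le\delta^2\Lambda/3$. Thus
$$\sqrt{26(2+\ln n)R}\le3\delta\Lambda,\qquad1+\ln(104\,n^3T^2)\le1+\ln(832\,m^3T^5)<5L\le\delta\Lambda.$$
So (6) holds, and the adversary can fix the table of Lemma 4 before play begins. At the end some $a\in\mathcal W$ reproduces every $q_t$, and (9) bounds the regret against it from below. ∎

Theorems 2 and 3 prove (1). For infinite $\Xi$ they give the following limit.

**Corollary 5.** *In every game and for every $\rho>0$,*
$$\lim_{T\to\infty}\frac{V(T,\lceil e^{\rho T}\rceil)}T=U(1,\rho)\in[0,\infty].$$

*Proof.* Theorem 2 bounds the upper limit by $U(1,\rho)$. Theorem 3 bounds the lower limit from below by $G=\sup_mU_m(1,\rho)$. It suffices to show $U(1,\rho)\le G$ when $G$ is finite.

Choose $d_m>0$ with $\rho d_m+C_m(1/d_m)\le G+1/m$. As $C_m\ge0$, a subsequence of $(d_m)$ converges to some $d_*\ge0$. For fixed $j$ and $d>d_*$, eventually $C_j(1/d)\le C_m(1/d_m)$ along this subsequence. Hence $C(1/d)\le G-\rho d_*$, and so $U(1,\rho)\le G+\rho(d-d_*)$. Let $d\downarrow d_*$. ∎

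**Remark 6.** There is also a finite-horizon statement for arbitrary $\Xi$. With pure advice $M_t$ has at most $N$ atoms, so step 2 can use $C_N$ in place of $C$. The algorithm then guarantees $U_N(T,\ln N)$, up to the tolerance. By Theorem 3 this is at most $(1-8\delta)^{-1}$ times the minimax regret with $\lceil(16NT)^{\ln(2/\delta)/\delta^2}\rceil$ pure experts.

**Remark 7.** The threshold in (1) must depend on both $T$ and $m$. For the binary log-loss, $V\le(N-1)\ln(T+1)$ by the universal portfolio bound (Cover and Ordentlich, 1996), while $U$ is at least of order $\sqrt T$ by Theorem 10 below. So $N$ must grow polynomially with $T$.

For the log-loss on $m$ letters, the uniform mixture gives $V\le T\ln N$. Now take $M$ uniform and $A=(1-\lambda)M+\lambda e_x$, where $\lambda=\min\{1,\ln N/(T\ln m)\}$ and $\gamma(x)\le1/m$. This gives $U(T,\ln N)\ge T\ln(\lambda m)$, which is unbounded in $m$.

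## 4 Online bounds

Call a pair $(\eta,c)$ *achievable* if for every $N$ some strategy guarantees
$$\mathcal R_T(a)\le cT+\frac{\ln N}\eta+1\qquad\text{for all }T\text{ and all }a\in\mathcal W.$$

**Theorem 8.** *In every game, $(\eta,c)$ is achievable if and only if $c\ge C(\eta)$.*

*Proof.* Sufficiency is Theorem 2. Suppose $c<C(\eta)$. Then there are $\varepsilon>0$ and a distribution $M$, with $m$ atoms say, such that every $\gamma$ admits $x$ and $A$ with
$$\psi(\gamma,A,x)\ge c+\varepsilon+\mathrm{RE}(A\|M)/\eta.$$
Each such $A$ satisfies $\mathrm{RE}(A\|M)\le\kappa$, where $\kappa=1+\max_v\ln(1/M(v))$ and the maximum is over the atoms.

For large $\Lambda$ let $T=\lceil2\Lambda/(\varepsilon\eta)\rceil$, $n=m(T+1)$ and $R=\Lambda+\kappa+1$. Lemma 4 supplies a table with $\ln N=\Lambda+o(\Lambda)$. Present $M$ in every round as in the proof of Theorem 3. Stop at the first $\tau\le T$ with $\sum_{t\le\tau}\mathrm{RE}(A_t\|M)\ge\Lambda$, or at $\tau=T$ if there is none.

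The total entropy of the $q_t$ is at most $R$, so one mixture $a$ reproduces $A_1,\dots,A_\tau$. In the first case $\tau\ge\Lambda/\kappa$, and so $\mathcal R_\tau(a)-c\tau\ge\Lambda/\eta+\varepsilon\Lambda/\kappa$. In the second case $\mathcal R_\tau(a)-c\tau\ge2\Lambda/\eta$. Both quantities exceed $(\ln N)/\eta+1$ when $\Lambda$ is large. ∎

For a finite nonnegative loss $\ell$ and a constant $\kappa>0$, take $\psi(\gamma,A,x)=\ell(\gamma,x)-\kappa\sum_vA(v)\ell(v,x)$. By (3), the condition $C(\eta)\le0$ is then the criterion of Vovk (1998). The proof of Theorem 8 does not use (A2), so it applies to this game whatever the value of $\kappa$.

### 4.1 Shifting regret

The $J$-shifting regret compares the learner with sequences of mixtures that are constant on each of at most $J$ intervals. We add a fixed-share correction (Herbster and Warmuth, 1998), as Orseau et al. do. Start from the uniform prior, let $\tilde w_{t+1}$ be the result of (4), and set
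$$w_{t+1}^i=\frac{t\,\tilde w_{t+1}^i+1/N}{t+1}.$$

**Corollary 9.** *With $\eta$ tuned to $T$ and $J$, the $J$-shifting regret of this algorithm is at most $U(T,J\ln(NT))+2\varepsilon$. If $|\Xi|=m$, the hypothesis of Theorem 3 holds and $J$ divides $T$, then the minimax $J$-shifting regret is at least $(1-9\delta)\,U(T,J\ln(NT))$.*

*Proof.* Inequality (5) holds with $\tilde w_{t+1}$ in place of $w_{t+1}$. Moreover $w_s^i\ge1/(Ns)$ and $\tilde w^i_{t+1}\le\frac{t+1}tw^i_{t+1}$. On an interval $[s,s']$ the logarithms therefore sum to at most $\ln(Ns)+\ln(s'/s)\le\ln(NT)$. Adding over the intervals gives the upper bound.

For the lower bound, apply Theorem 3 on $J$ blocks of equal length. By (2),
$$J\,U(T/J,\ln N)=U(T,J\ln N)\ge(1-\delta)\,U(T,J\ln(NT)).\qquad∎$$

## 5 The log-loss

Let $\mathcal X$ be countable and let $\Xi$ be any family of at least two distributions on $\mathcal X$. Write $\bar A(x)=\sum_vA(v)v(x)$. Let $\Gamma$ be the strictly positive distributions on $\mathcal X$, and let $\psi(\gamma,A,x)=\ln(\bar A(x)/\gamma(x))$. Define
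$$f_{M,\eta}(x)=\max_A\ \bar A(x)\,e^{-\mathrm{RE}(A\|M)/\eta}.$$
Then $\Phi_\eta(\gamma,M)=\sup_x\ln(f_{M,\eta}(x)/\gamma(x))$. The best prediction is proportional to $f_{M,\eta}$, up to an arbitrarily small perturbation that makes it positive. Therefore
$$C(\eta)=\sup_M\ \ln\sum_xf_{M,\eta}(x).\tag{10}$$
This is a Shtarkov sum with a luckiness function (Grünwald, 2007). The prediction differs from the mixture $\bar M$ in that each letter is credited with the probability it could cheaply attain after being observed.

With polynomially many experts the regret is governed by (10), and Corollary 5 says the same for infinite families in the limit. One might expect infinite families to produce every rate between $\sqrt T$ and $T$. The next theorem shows that they do not.

**Theorem 10.** *Exactly one of the following holds.*

1. *$V(T,\lceil e^{\rho T}\rceil)/T\to\infty$ for every $\rho>0$.*
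2. *There is a constant $c>0$, depending only on $\Xi$, such that for all $\rho\in(0,\frac13]$,*
$$\sqrt\rho/c\le U(1,\rho)\le c\sqrt{\rho\ln(1/\rho)}.$$
*In particular, $V(T,N)\le c\sqrt{T\ln N\,\ln(T/\ln N)}$ whenever $0<\ln N\le T/3$.*

So if any strategy guarantees regret $O(T+\ln N)$, then proximal Soft-Bayes guarantees nearly $\sqrt{T\ln N}$.

For regular families we can identify the constant, and can do so with far fewer experts than (1) requires. Define the $\chi^2$-capacity of $\Xi$ by
$$\chi=\sup_M\chi(M),\qquad\chi(M)=\sum_x\frac{\mathrm{Var}_{v\sim M}[v(x)]}{\bar M(x)}.$$

**Theorem 11.** *Suppose that $\sum_x\sup_vv(x)<\infty$ and that $\inf_vv(x)>0$ for each $x$. If $T\to\infty$, $N/\sqrt T\to\infty$ and $\ln N=o(T)$, then*
$$V(T,N)=(1+o(1))\sqrt{\chi\,T\ln(N^2/T)}.$$
*In the same regime, proximal Soft-Bayes with the uniform prior and a tuned rate has regret at most $(1+o(1))\sqrt{2\chi T\ln N}$.*

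Both proofs are in Appendix C. For $N=T^b$ with $b>\frac12$, the algorithm is thus asymptotically within a factor $\sqrt{2b/(2b-1)}$ of the minimax regret. The transition at $N\approx\sqrt T$ is familiar from the square loss (Tsybakov, 2003; Gerchinovitz and Yu, 2014).

## 6 Geometric mixtures and the square loss

**Geometric mixtures.** Let $\mathcal X=\{-1,1\}$ and $\sigma(z)=1/(1+e^{-z})$. A normalised geometric mixture of binary predictions averages their logits. If the logits lie in $[-\beta,\beta]$, then $\Xi=\{-\beta,\beta\}$ and
$$\psi(\gamma,A,x)=\ln\frac{\sigma(xz_A)}{\gamma(x)},$$
where $z_A$ is the mean of $A$. Here (1) holds with $m=2$, uniformly in $\beta$.

**Corollary 12.** *Fix $\beta>0$. If $T\to\infty$, $\ln N/\ln T\to\infty$ and $\ln N=o(T)$, then*
$$V(T,N)=(1+o(1))\,\beta\sqrt{T\ln N/2}.$$

*Proof.* By (1) and the monotonicity of $C$, it suffices to show that $C(\eta)=\eta\beta^2/8+O(\eta^2)$ as $\eta\to0$. As in (10),
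$$C(\eta)=\sup_M\ln\sum_x\max_A\sigma(xz_A)e^{-\mathrm{RE}(A\|M)/\eta}.$$

Put $s=\sigma(z_M)$ and $h=\eta\beta^2/2$. Pinsker's inequality gives $\mathrm{RE}(A\|M)\ge(z_A-z_M)^2/(2\beta^2)$. Bounding $\ln\sigma$ by its tangent, the sum is at most
$$se^{h(1-s)^2}+(1-s)e^{hs^2}\le1+s(1-s)(e^h-1)\le1+(e^h-1)/4.$$

For the converse, take $M$ uniform and $z_A=x\eta\beta^2/2$. Then $\ln(2\sigma(xz_A))=\eta\beta^2/4+O(\eta^2)$ and $\mathrm{RE}(A\|M)/\eta=\eta\beta^2/8+O(\eta^3)$. ∎

This is half of the standard bound $\beta\sqrt{2T\ln N}$ for EG. The factor $\beta$ is unavoidable, so geometric mixing cannot be made insensitive to overconfident experts. Neyman and Roughgarden (2023) handle unbounded logits by assuming that the experts are calibrated.

**The square loss.** Let advice, decisions and outcomes lie in $[0,1]$. Write $\mathcal L_T$ and $\mathcal L_T(a)$ for the cumulative square losses of the learner and of the mixture $a$.

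**Corollary 13.** *Let $\kappa>1$ and $d>0$. The guarantee $\mathcal L_T\le\kappa\mathcal L_T(a)+d\ln N+1$ can be achieved for all $N$, $T$ and $a$ if and only if*
$$\frac1\kappa+\frac1{2d}\le1.$$

*Proof.* Apply Theorem 8 with $\Xi=\{0,1\}$, $\psi=(\gamma-x)^2-\kappa(A(1)-x)^2$, $\eta=1/d$ and $c=0$. Let $g=(1/\kappa+1/(2d))^{-1}$, so that
$$\min_y\{\kappa(y-x)^2+2d(y-\mu)^2\}=g(\mu-x)^2.$$
If $g\ge1$, then the choice $\gamma=M(1)$ and Pinsker's inequality give $C(\eta)\le0$.

If $g<1$, take $M$ uniform and a small $\varepsilon>0$. For any $\gamma$, one of the outcomes $x=\frac12\pm\varepsilon$ has $(\gamma-x)^2\ge\varepsilon^2$. Let $A(1)$ be the minimiser above for $\mu=\frac12$. Since $\mathrm{RE}(A\|M)=2(A(1)-\frac12)^2+O(\varepsilon^4)$, we get $C(\eta)\ge(1-g)\varepsilon^2-O(\varepsilon^4)>0$. ∎

The boundary is the curve $(\kappa,d)=(1+c/2,\ 1/2+1/c)$ for $c>0$. These are the constants that Kivinen and Warmuth (1997) proved for EG. No algorithm improves on any point of that curve.

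## 7 Conclusion

With many experts, the minimax regret against mixtures is determined by a one-round problem in which the competitor pays for relative entropy. A Soft-Bayes update attains it in every convex game, and a fixed-share correction does the same for tracking. We end with the limitations of these results.

**The number of experts.** The exponent in (1) is large and has not been optimised. Theorem 11 suggests that the true threshold is modest for regular games. The strategy that attains the exact constant in that theorem for polynomial $N$ is inefficient, and we do not know whether linear time suffices there.

**Computation.** Our results say nothing about logarithmic regret in linear time when $T\gg N^2$. They also leave the one-round problem to be solved separately for each game. For the log-loss on a finite alphabet and for the games of Section 6, it reduces to scalar concave maximisations.

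**Non-convex mixing.** The lower bound does not use (A1), but the upper bound does. The minimax regret for non-convex ways of combining experts remains open.

## Appendix A. Technical results

*Proof of Lemma 1.* For $\lambda\in(0,1)$ let $A_\lambda=(1-\lambda)B+\lambda A$. We have the identity
$$(1-\lambda)\mathrm{RE}(B\|M)+\lambda\mathrm{RE}(A\|M)-\mathrm{RE}(A_\lambda\|M)=(1-\lambda)\mathrm{RE}(B\|A_\lambda)+\lambda\mathrm{RE}(A\|A_\lambda).$$
Together with the concavity of $\psi$, it gives
$$F(B)\ge F(A_\lambda)\ge(1-\lambda)F(B)+\lambda F(A)+\frac\lambda\eta\mathrm{RE}(A\|A_\lambda).$$
Both $F(A)$ and $F(B)$ are finite. Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ yields $F(B)\ge F(A)+\mathrm{RE}(A\|B)/\eta$, which is the claim. ∎

**Lemma 14.** *For $n\ge1$ and $0\le y\le n$, we have $y\ln^2y\le(2+\ln n)(y\ln y-y+1)$.*

*Proof.* The function $2(y\ln y-y+1)-y\ln^2y$ vanishes at $1$ and has derivative $-\ln^2y$. So it is nonnegative on $[0,1]$.

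For $y=e^z\ge1$ it suffices to show that $z^2\le(2+z)(z-1+e^{-z})$, that is, $(2+z)e^{-z}-2+z\ge0$. The last expression vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$. ∎

The next lemma is a relative of the reverse Jensen inequalities of Orseau et al. (2017), and it rests on the same bound for the logarithm.

**Lemma 15.** *If $h:\Xi\to[0,s]$, then for all $A$, $M$ and $\eta$,*
$$\mathbb E_A[h]\,e^{-\mathrm{RE}(A\|M)/\eta}\le\mathbb E_M[h]+\eta s/2.$$

*Proof.* We may assume that $s=1$ and $\mu=\mathbb E_Mh>0$. Let $\theta=\ln(1+\eta/\mu)$. By (3),
$$\theta\,\mathbb E_Ah-\mathrm{RE}(A\|M)\le\ln\mathbb E_Me^{\theta h}\le\mu(e^\theta-1)=\eta.$$
Hence $\mathbb E_Ah\le(\eta/\theta)(1+\mathrm{RE}(A\|M)/\eta)\le(\eta/\theta)e^{\mathrm{RE}(A\|M)/\eta}$. Finally, $\ln(1+z)\ge2z/(2+z)$ for $z\ge0$ gives $\eta/\theta\le\mu+\eta/2$. ∎

## Appendix B. Random tables contain entropy balls

The link between random polytopes, half-space probabilities and relative entropy is due to Dyer et al. (1992), and the last step below is an $\varepsilon$-net argument (Haussler and Welzl, 1987). We need a half-space estimate that is uniform over all directions and all $q_t$, including those with tiny entries. It comes from the following result.

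> **Feige's inequality** (Feige, 2006). If $X_1,\dots,X_k$ are independent and nonnegative with $\mathbb EX_j\le1$, then $\mathbb P\big(\sum_jX_j<1+\sum_j\mathbb EX_j\big)\ge1/13$.

*Proof of Lemma 4.* Let $P$ be the uniform distribution on $[n]^T$. Put
$$r=\sqrt{26(2+\ln n)R},\qquad\alpha=\frac{e^{-R-r}}{26n}.$$
Fix $q_1,\dots,q_T$ with total relative entropy at most $R$, and fix functions $\theta_t:[n]\to\mathbb R$. Let
$$H=\Big\{u\in[n]^T:\sum_t\theta_t(u_t)\ge\sum_t\mathbb E_{q_t}\theta_t\Big\}.$$
We first show that $P(H)\ge\alpha$.

*A measure under which $H$ is likely.* Put $y_t=\max\theta_t-\theta_t\ge0$ and $\mu_t=\mathbb E_{q_t}y_t$, so that $H=\{u:\sum_ty_t(u_t)\le\sum_t\mu_t\}$. Let $s$ be an index maximising $\mu_s$. Let $Q$ be the product measure under which $u_t\sim q_t$ for $t\ne s$, and $u_s$ is a fixed zero of $y_s$.

If $\mu_s=0$, then $Q(H)=1$. Otherwise Feige's inequality, applied to the variables $y_t(u_t)/\mu_s$ with $t\ne s$, gives $Q(H)\ge1/13$.

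*Change of measure.* Let $Z=\sum_{t\ne s}\ln(nq_t(u_t))$. Then $\mathbb E_QZ\le R$. Lemma 14, applied with $y=nq_t(j)$, gives
$$\mathrm{Var}_QZ\le\sum_{t\ne s}\sum_jq_t(j)\ln^2(nq_t(j))\le(2+\ln n)R.$$
By Chebyshev's inequality $Q(Z>R+r)\le1/26$. This also holds when $R=0$, since then $Z=0$. On the support of $Q$ we have $P(u)=Q(u)e^{-Z}/n$. Therefore
$$P(H)\ge\frac{e^{-R-r}}n\,Q\big(H\cap\{Z\le R+r\}\big)\ge\alpha.$$

*The table.* Identify $u\in[n]^T$ with $(e_{u_1},\dots,e_{u_T})\in\mathbb R^{nT}$. Closed half-spaces have VC dimension $nT+1$. By the Sauer–Shelah lemma they cut out at most $(n^T+1)^{nT+1}\le e^{4n^2T^2}$ subsets of $[n]^T$.

Draw $N$ rows independently from $P$. They all miss a given set of probability at least $\alpha$ with probability at most $e^{-N\alpha}$. By (6), $N\alpha>4n^2T^2$. So some table meets every closed half-space of probability at least $\alpha$.

This table meets every set $H$ of the form above. Hence no admissible point $(q_1,\dots,q_T)$ can be strictly separated from its rows, and each such point lies in their convex hull. ∎

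## Appendix C. Proofs for the log-loss

*Proof of Theorem 10.* If $C(\eta)=\infty$ for every $\eta$, then Corollary 5 gives the first alternative. By the same corollary the two alternatives are incompatible. So suppose that $C(\eta_0)<\infty$ for some $\eta_0$.

*Upper bound.* Fix $M$ and put $b(x)=e\,f_{M,\eta_0}(x)/\eta_0$. By (10),
$$\sum_xb(x)\le Z:=e^{1+C(\eta_0)}/\eta_0.$$
Letters with $b(x)=0$ have $f_{M,\eta}(x)=0$ for all $\eta$, and we ignore them.

Let $k=\mathrm{RE}(A\|M)<\infty$ and $\lambda=\eta_0/(\eta_0+k)$. By convexity, $(1-\lambda)M+\lambda A$ has relative entropy at most $\lambda k\le\eta_0$ from $M$. Hence $\lambda\bar A(x)\le e\,f_{M,\eta_0}(x)$, which means that $\bar A(x)\le b(x)(\eta_0+k)$. As this holds for every $A$, formula (3) gives
$$\mathbb E_{v\sim M}\,e^{v(x)/b(x)}\le e^{\eta_0}.$$

Now let $\eta\le1$ and $s(x)=b(x)(\eta_0+\ln(1/\eta))$. Then $\mathbb E_M\exp\big((v(x)-s(x))_+/b(x)\big)\le1+\eta$. By (3) again,
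$$\mathbb E_A(v(x)-s(x))_+\le b(x)(\eta+k)\le\eta\,b(x)\,e^{k/\eta}.$$
Apply Lemma 15 to $\min\{v(x),s(x)\}$ and add the two parts. This yields
$$f_{M,\eta}(x)\le\bar M(x)+\eta s(x)/2+\eta b(x).$$
Summing over $x$ gives $C(\eta)\le\eta Z\big(1+\eta_0/2+\ln(1/\eta)/2\big)$. The choice $\eta=\sqrt{\rho/\ln(1/\rho)}$ proves the upper bound on $U(1,\rho)$. The bound on $V$ follows from Theorem 2, since $U(T,\Lambda)=T\,U(1,\Lambda/T)$.

*Lower bound.* Choose $v,v'\in\Xi$ and a letter $x$ with $\Delta=v(x)-v'(x)>0$. Let $M$ be uniform on $\{v,v'\}$. For $\eta\le1$ let $A$ put mass $\frac12+\varepsilon$ on $v$ and the rest on $v'$, where $\varepsilon=\eta\Delta/8$. Then $\mathrm{RE}(A\|M)\le4\varepsilon^2$, so
$$f_{M,\eta}(x)\ge\bar M(x)+\varepsilon\Delta-4\varepsilon^2/\eta=\bar M(x)+\eta\Delta^2/16.$$
At every other letter $f_{M,\eta}\ge\bar M$. By monotonicity $C(\eta)\ge\ln(1+\min\{\eta,1\}\Delta^2/16)$ for all $\eta$, which gives $U(1,\rho)\ge\sqrt\rho/c$. ∎

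*Proof of Theorem 11.* Let $s(x)=\sup_vv(x)$ and $L=\ln(N/\sqrt T)$. Then $L\to\infty$, $L=o(T)$ and $0<\chi\le\sum_xs(x)$.

*The function $C$.* Write $\mu=\bar M(x)$. By $\ln y\le y-1$, formula (3) and Taylor's theorem,
$$\ln\frac{f_{M,\eta}(x)}\mu\le\frac1\eta\ln\mathbb E_Me^{\eta(v(x)-\mu)/\mu}\le\frac{\eta\,e^{\eta/\mu}\,\mathrm{Var}_M[v(x)]}{2\mu^2}.$$
On a fixed finite set of letters, $\mu$ is bounded away from zero uniformly in $M$. On that set,
$$f_{M,\eta}(x)\le\mu+\frac{\eta\,\mathrm{Var}_M[v(x)]}{2\mu}+O(\eta^2).$$
On the remaining letters Lemma 15 gives $f_{M,\eta}(x)\le\mu+\eta s(x)/2$. Since $s$ is summable, $C(\eta)\le(1+o(1))\eta\chi/2$ as $\eta\to0$. The claim about the uniform prior now follows from Theorem 2.

*Upper bound on $V$.* Let $k=\lceil\sqrt T/L\rceil$. Consider all vectors $h$ whose $N$ entries are nonnegative multiples of $1/k$, with $\lambda:=1-\sum_ih^i\ge0$. For each $h$ run the algorithm with prior $w_1^i=h^i+\lambda/N$. Combine these predictors by a uniform Bayesian mixture, which costs at most
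$$\ln\binom{N+k}k=O(kL)=O(\sqrt T+L)=o(\sqrt{TL}).$$

Given $a$, take $h^i=\lfloor ka^i\rfloor/k$, so that $0\le a^i-h^i\le1/k$. Once $N/k\ge e$, the log-sum inequality gives
$$\mathrm{RE}(a\|w_1)\le\lambda\ln\frac N{k\lambda}\le\ln\frac Nk\le L+\ln L.$$
Theorem 2 with $\eta=\sqrt{2L/(\chi T)}$ then gives $V\le(1+o(1))\sqrt{2\chi TL}$.

*Lower bound on $V$.* Fix $M$ with $m$ atoms and $\chi(M)>0$, and let $1/\kappa$ be its smallest mass. Reserve $m$ experts that always advise these atoms, so that $\bar M$ is itself a mixture. From the other experts form $k=\lceil\sqrt T\rceil$ groups of size $n=\lfloor(N-m)/k\rfloor$. Then $\ln n\sim L$.

Draw the advice of the unreserved experts independently from $M$, and draw the outcomes independently from $\bar M$. The learner's expected loss is at least that of $\bar M$. Put
$$Y_t^i=\frac{\bar p_t^i(x_t)}{\bar M(x_t)}-1\in[-1,\kappa-1].$$
Given the outcomes, these variables are independent and centred. The variance $\sigma^2$ of a row sum satisfies $\sigma^2/T\to\chi(M)$ in probability.

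We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). It implies that a sum of independent, centred, uniformly bounded variables with variance $\sigma^2$ exceeds $z\sigma$ with probability at least $e^{-(1+o(1))z^2/2}$, provided that $z\to\infty$ and $z/\sigma\to0$. So with probability tending to one, the largest row sum in a group is at least $(1-o(1))\sqrt{2\chi(M)T\ln n}$. Its negative part has expectation $O(\sqrt T)$.

Select a row with the largest sum in each group, and let $\bar Y_t$ be the average of the $k$ selected rows. Then
$$\mathbb E\sum_t\bar Y_t\ge(1-o(1))\sqrt{2\chi(M)TL}.$$

Let $y\in\mathbb R^T$ be the mean of a selected row given the outcomes. Conditionally on the outcomes, Hoeffding's lemma gives
$$\|y\|_2^2\le\mathbb E\max_{i\le n}\langle y,Y^i\rangle\le\kappa\|y\|_2\sqrt{(\ln n)/2}.$$
The groups are conditionally independent, so
$$\mathbb E\sum_t\bar Y_t^2\le\kappa^2(T/k+\ln n)=o(\sqrt{TL}).$$

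Let the competitor put weight $1-\varepsilon$ uniformly on the selected experts and weight $\varepsilon$ on $\bar M$. Its likelihood ratio to $\bar M$ in round $t$ is $z_t=1+(1-\varepsilon)\bar Y_t\ge\varepsilon$. Hence $\ln z_t\ge(z_t-1)-(z_t-1)^2/\varepsilon$, and the expected regret is at least $(1-\varepsilon-o(1))\sqrt{2\chi(M)TL}$. Let $\varepsilon\to0$ and take the supremum over $M$. Since $2L=\ln(N^2/T)$, the theorem follows. ∎
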